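# Least squares estimators and optimal inspection times for interval censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Groeneboom recently studied least squares estimators for interval censored data, and found in simulations that weighting each observation interval by the reciprocal of its length brings no gain. We ask what these estimators can do if the inspection times may be chosen.

Take two inspections per subject and densities on $[0,1]$ with values between $b$ and $B$, where $0<b<1<B$. We prove that the minimax risk in the supremum norm, over all estimators of the distribution function and all schedules fixed in advance, is asymptotic to $\sqrt B\,(\log n)^{3/2}/(2\pi\sqrt n)$. Sequential scheduling removes the factor $\sqrt B$ and nothing more. With $K$ inspections both risks are divided by $\sqrt{K-1}$. The bounds are attained by the weighted least squares estimator, with gaps between inspections that are approximately uniform on a logarithmic scale. Its error is then asymptotically normal and logarithmically correlated. With equal weights, the maximal risk is at least of order $n^{-1/3}$ for every schedule of two inspections fixed in advance.

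*AMS subject classifications:* Primary 62G05, 62N01; secondary 62K05, 62C20.

*Keywords:* interval censoring, weighted least squares, optimal design, exact minimax constant, log-correlated field.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent event times with distribution function $F_0$ on $[0,1]$. In the current status model each subject is inspected once, and we learn whether the event has occurred. The pointwise estimation error is of order $n^{-1/3}$ [12]. Planning the inspection times does not help. Some interval of length $n^{-1/3}$ in $[1/4,3/4]$ receives only $O(n^{2/3})$ inspections, and a perturbation of size $n^{-1/3}$ on that interval cannot be detected reliably.

In interval censoring, case 2, there are two inspection times $U_i\le V_i$, and we observe
$$\Delta_{i0}=1_{\{X_i\le U_i\}},\qquad \Delta_{i1}=1_{\{U_i<X_i\le V_i\}},\qquad \Delta_{i2}=1_{\{X_i>V_i\}}.$$
The pairs $(U_i,V_i)$ are usually taken to be a sample from a given distribution. If $V_i-U_i$ stays away from zero, the error of the maximum likelihood estimator (MLE) is again of order $n^{-1/3}$ [9]. If the pairs have a bounded density which is positive up to the diagonal, the optimal pointwise error is of order $(n\log n)^{-1/3}$ [5, 11].

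Groeneboom [10] considers three least squares (LS) estimators. They minimize, over distribution functions $F$, the criteria
$$\sum_i\Big[\{F(U_i)-\Delta_{i0}\}^2+\{F(V_i)-F(U_i)-\Delta_{i1}\}^2+\{1-F(V_i)-\Delta_{i2}\}^2\Big],\tag{1.1}$$
$$\sum_i\Big[\{F(U_i)-\Delta_{i0}\}^2+\{1-F(V_i)-\Delta_{i2}\}^2\Big],\tag{1.2}$$
$$\sum_i\left[\frac{\{F(U_i)-\Delta_{i0}\}^2}{U_i}+\frac{\{F(V_i)-F(U_i)-\Delta_{i1}\}^2}{V_i-U_i}+\frac{\{1-F(V_i)-\Delta_{i2}\}^2}{1-V_i}\right].\tag{1.3}$$
He proves a cube root limit theorem for (1.2) and sketches one for (1.1). Criterion (1.3) is tried only in simulations, with uniform inspection times, where it does slightly worse than (1.1).

The weights in (1.3) favor short intervals, and uniform inspection times produce few of them. This suggests choosing the weights and the inspection times together. How small can the error then be made, and does an LS estimator reach the optimum? The following example shows that much more than a logarithmic factor is at stake.

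**Example 1.** Let $0<\delta\le1/2$. Choose a level $j\ge1$ with probability $p_j\propto j^{-1-2\delta}$, and let $(U,V]$ be a uniformly chosen dyadic interval of length $2^{-j}$. For such an interval $I$, the statistic
$$\frac{2^j}{np_j}\sum_i1_{\{(U_i,V_i]=I\}}\Delta_{i1}$$
is unbiased for the mass of $I$. If $t<1$ is a multiple of $2^{-J}$, then $(0,t]$ is a disjoint union of at most one interval from each level $j\le J$. Adding the corresponding statistics gives an estimator of $F_0(t)$. Its variance is at most $Bn^{-1}\sum_{j\le J}1/p_j$ if the density is bounded by $B$. For $2^J\asymp\sqrt n/\log n$, Bernstein's inequality gives a uniform error of order $(\log n)^{3/2+\delta}/\sqrt n$.

The dyadic device in this example is borrowed from work on private range queries [7]. Liu, Chang and Hu [16] combine it with an information budget argument to obtain sharp rates for locally private estimation of a distribution function. In the related problem of private continual counting, the order $\log^{3/2}$ of the maximal error is shown to be optimal in [1], and the constant $1/\pi$ appears in the upper bounds of [8]. Interval queries are used for estimating a mean in [15]. Our lower bound rests on a bound for a trace of the Fisher information of a quantized observation, an idea used in [3].

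We determine the exact asymptotic minimax risk in the supremum norm, both for schedules fixed in advance and for sequential schedules, and show that reciprocal weights attain it (Theorem 1). We know of no earlier result of this kind for interval censoring. Theorem 2 gives the limit distribution of the estimator. Theorem 3 shows that the optimal rate is out of reach with equal weights, and also with any distribution of the inspection times that does not depend on $n$.

## 2. The least squares estimators

We allow $K\ge2$ inspections per subject, with $K$ fixed. The inspection times of subject $i$ cut $(0,1]$ into a partition $\mathcal P_i$ of at most $K+1$ nonempty *cells* $(u,v]$. We observe the cell $C_i$ that contains $X_i$. For $C=(u,v]$ and a function $\phi$, write $|C|=v-u$ and $\phi(C)=\phi(v)-\phi(u)$. The supremum norm is denoted by $\|\cdot\|$.

A *sequential schedule* chooses $\mathcal P_i$ as a measurable function of $C_1,\dots,C_{i-1}$ and of a random element $\omega$, independent of the $X_i$. A schedule is *predetermined* if the $\mathcal P_i$ depend on $\omega$ only. Schedules may depend on $n$.

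The weighted LS estimator $\hat F_n$ is any minimizer of
$$\sum_{i=1}^n\sum_{C\in\mathcal P_i}\frac{\{F(C)-1_{\{X_i\in C\}}\}^2}{|C|}\tag{2.1}$$
over distribution functions with $F(0)=0$ and $F(1)=1$. For $K=2$ this is (1.3), with the terms of empty cells omitted.

**The harmonic schedule.** Put
$$N=\Big\lfloor\frac{\sqrt n}{(\log n)^{3/4}}\Big\rfloor,\quad R=\Big\lfloor\frac NK\Big\rfloor,\quad \epsilon=(\log n)^{-1/4},\quad m=\frac{(1-\epsilon)n}{N\sum_{r\le R}1/r},$$
and let $m_1=\lfloor m+\epsilon n/N\rfloor$ and $m_r=\lfloor m/r\rfloor$ for $2\le r\le R$. For each $0\le j<N$ and $1\le r\le R$, inspect $m_r$ subjects at the times
$$\frac jN,\ \frac{j+r}N,\ \dots,\ \frac{j+(K-1)r}N\pmod 1.$$
This uses $n'$ subjects, where $n-NR\le n'\le n$, so $n'\sim n$. The others are not used. The frequency of a gap is thus inversely proportional to its length, apart from a vanishing fraction of additional subjects with the shortest gap.

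To characterize $\hat F_n$ under this schedule, let $\mathbb V$ be the space of functions on the grid $\{0,1/N,\dots,1\}$ that vanish at $0$ and $1$. Define
$$\mathcal A(\phi,\psi)=\sum_i\sum_{C\in\mathcal P_i}\frac{\phi(C)\psi(C)}{|C|},\qquad W_n(\phi)=\sum_i\sum_{C\in\mathcal P_i}\frac{\phi(C)}{|C|}\big\{1_{\{X_i\in C\}}-F_0(C)\big\},$$
and $\mathcal A(\phi)=\mathcal A(\phi,\phi)$. Let $\|\nabla\phi\|$ be the largest absolute increment of $\phi$ over a grid interval $(j/N,(j+1)/N]$. Each grid interval is a cell for at least $m_1$ subjects, so
$$\mathcal A(\phi)\ge Nm_1\|\nabla\phi\|^2.\tag{2.2}$$
Hence $\mathcal A$ is positive definite. For each grid point $t$ there is therefore a unique $h_t\in\mathbb V$ with
$$\mathcal A(h_t,\phi)=\phi(t),\qquad\phi\in\mathbb V.\tag{2.3}$$

Suppose that, for constants $0<b<1<B$,
$$b/N\le F_0(C)\le B/N\quad\text{for every grid interval }C.\tag{2.4}$$
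Then $W_n(\phi)$ is a sum of independent centered terms, one for each subject, and
$$\operatorname{var}W_n(\phi)\le B\,\mathcal A(\phi),\qquad|\text{each term}|\le2N\|\nabla\phi\|.\tag{2.5}$$

**Lemma 1.** *Use the harmonic schedule and assume (2.4). There is a $c=c(b,B)>0$ such that, for large $n$, the following holds with probability at least $1-2N\exp\{-c(\log n)^{5/4}\}$. For all grid points $t<1$ and all $x\in[t,t+1/N]$,*
$$\hat F_n(t)-F_0(t)=W_n(h_t),\qquad|\hat F_n(x)-F_0(x)-W_n(h_t)|\le2B/N.$$

*Proof.* If $F=F_0+\phi$ on the grid, (2.1) equals $\mathcal A(\phi)-2W_n(\phi)$ plus a constant. By (2.3), the unique minimizer over $\mathbb V$ is $t\mapsto W_n(h_t)$. We show that it satisfies the monotonicity constraint.

Let $w=h_{t+1/N}-h_t$. By (2.2) and (2.3),
$$Nm_1\|\nabla w\|^2\le\mathcal A(w)=w(t+1/N)-w(t)\le\|\nabla w\|.$$
So $\|\nabla w\|$ and $\mathcal A(w)$ are both at most $1/(Nm_1)$. Bernstein's inequality and (2.5) give
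$$P\{|W_n(w)|>b/N\}\le2\exp\Big\{-\frac{b^2}{2B+4b/3}\,\frac{m_1}N\Big\},$$
and $m_1/N\sim(\log n)^{5/4}$. Outside these $N$ events, the increments of $t\mapsto F_0(t)+W_n(h_t)$ lie in $[0,2B/N]$. This function is then nondecreasing, and so equals $\hat F_n$ on the grid. The second assertion follows by monotonicity. ∎

Let $\mathcal F(b,B)$ be the class of distribution functions on $[0,1]$ with a density between $b$ and $B$. Define
$$R_n^{\rm pre}=\inf\ \sup_{F_0\in\mathcal F(b,B)}E\|\tilde F_n-F_0\|,$$
where the infimum is over all predetermined schedules and all estimators $\tilde F_n$. Define $R_n^{\rm seq}$ in the same way for sequential schedules. Put
$$\rho_n=\frac{\log n}{2\pi\sqrt{(K-1)n}},\qquad r_n=\rho_n\sqrt{\log n}=\frac{(\log n)^{3/2}}{2\pi\sqrt{(K-1)n}}.$$
Note that $1/N=o(\rho_n)$.

**Theorem 1.** *Let $K\ge2$ and $0<b<1<B<\infty$.*

*(i) $R_n^{\rm pre}\sim\sqrt B\,r_n$. This is attained by $\hat F_n$ under the harmonic schedule.*

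*(ii) $R_n^{\rm seq}\sim r_n$. This is attained in two stages. A pilot estimate $\check F$ is computed from $o(n)$ subjects, and the procedure of (i) is applied to the other subjects on the time scale $\check F(t)$.*

Neither procedure uses $b$ or $B$. In the second stage of (ii), the weight of a cell $C$ is $1/\check F(C)$.

For the limit distribution, let $d(s,t)$ be the distance on the circle $\mathbb R/\mathbb Z$, and put
$$q_n(s,t)=\min\Big\{1,\ \frac{2\log(1/d(s,t))}{\log n}\Big\}.$$

**Theorem 2.** *Use the harmonic schedule. Let $F_0\in\mathcal F(b,B)$ have a density $f_0$ which is continuous at $t_0\in(0,1)$. Suppose that $t_{n1},\dots,t_{np}$ tend to $t_0$ and that $q_n(t_{ni},t_{nj})\to q_{ij}$. Then*
$$\rho_n^{-1}\big(\hat F_n(t_{ni})-F_0(t_{ni})\big)_{i\le p}\ \xrightarrow{\ \mathcal D\ }\ N\big(0,\ f_0(t_0)(q_{ij})\big).$$
*In particular, for $K=2$,*
$$\frac{\sqrt n}{\log n}\big\{\hat F_n(t_0)-F_0(t_0)\big\}\ \xrightarrow{\ \mathcal D\ }\ N\Big(0,\frac{f_0(t_0)}{4\pi^2}\Big).$$

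So the errors at two points at distance $n^{-x}$, where $0<x\le1/2$, have limiting correlation $2x$.

**Theorem 3.** *(i) Let $K=2$, and let $\tilde F_n$ minimize (1.1) or (1.2). There is a $c=c(b,B)>0$ such that, for large $n$ and every predetermined schedule,*
$$\sup_{F_0\in\mathcal F(b,B)}E\|\tilde F_n-F_0\|\ge c\,n^{-1/3}.$$

*(ii) Let the $\mathcal P_i$ be independent of the $X_i$, with a common distribution that does not depend on $n$. Then, for every sequence of estimators,*
$$r_n^{-1}\sup_{F_0\in\mathcal F(b,B)}E\|\tilde F_n-F_0\|\to\infty.$$

The upper bound in Theorem 1(i) is derived in the next section. The remaining proofs are in the Appendix.

## 3. Green's function theory

Equation (2.3) corresponds to the matrix equation for smooth functionals in Section 3 of [10], with evaluation at $t$ as the functional. We study it by comparison with a translation invariant equation on the circle.

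Identify $0$ and $1$. The inspection times of a subject with gap $r/N$ cut the circle into $K-1$ *short arcs* of length $r/N$ and one further arc of length at least $1/K$. The cells are these arcs, except that an arc with $0$ in its interior is split in two. Summing $\phi(a)^2/|a|$ over the short arcs $a$ of all subjects gives the quadratic form
$$\mathcal E(\phi)=(K-1)N\sum_{r\le R}\frac{m_r}r\sum_{j=0}^{N-1}\Big\{\phi\Big(\frac{j+r}N\Big)-\phi\Big(\frac jN\Big)\Big\}^2.$$
Splitting an arc does not decrease its contribution, by the Cauchy–Schwarz inequality. Hence $\mathcal E\le\mathcal A$ on $\mathbb V$.

The matrix of $\mathcal E$ is circulant, with eigenvalues
$$\mu_k=\mu_{N-k}=4(K-1)N\sum_{r\le R}\frac{m_r}r\sin^2\frac{\pi kr}N.$$
Let $\bar\phi$ and $\|\phi\|_p$ be the mean and the $L_p$-norm for the uniform distribution on the $N$ grid points of the circle. The function
$$g_t(x)=\frac1N\sum_{k=1}^{N-1}\frac{\cos2\pi k(x-t)}{\mu_k}$$
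has mean zero and satisfies $\mathcal E(g_t,\phi)=\phi(t)-\bar\phi$. In particular, $\mathcal E(g_t)=g_t(t)$.

**Lemma 2.** *Uniformly in grid points $x$ and $t$,*
$$g_t(x)=\rho_n^2\{q_n(x,t)+o(1)\},\qquad\|g_t\|_4=O(\rho_n/\sqrt n).$$

*Proof.* Since $m/R\to\infty$, we have $\lfloor m/r\rfloor\sim m/r$ uniformly in $r\le R$. Using $\sin(\pi kr/N)\ge2kr/N$ for $r\le N/(2k)$, we get
$$\mu_k\ge c\,mk,\qquad1\le k\le N/2,\tag{3.1}$$
with $c>0$ depending only on $K$.

Next we use the Fourier series
$$\sum_{r\ge1}\frac{\sin^2ry}{r^2}=\frac{y(\pi-y)}2,\qquad0\le y\le\pi,\tag{3.2}$$
at $y=\pi k/N$. The terms with $r>R$ add up to at most $1/R$. The additional subjects with $r=1$ contribute $O(\epsilon nk^2/N^2)$ to $\mu_k$. It follows that
$$\mu_k\sim2\pi^2(K-1)mk,\quad\text{uniformly for }\log n\le k\le N/\log n.$$
The sum of $1/k$ over the other $k\le N/2$ is $O(\log\log n)$. Together with (3.1), this gives
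$$g_t(x)=\frac1{\pi^2(K-1)mN}\Big\{\sum_{k\le N/2}\frac{\cos2\pi k(x-t)}k+o(\log n)\Big\}.$$
The last sum equals $\log\min\{N,1/d(x,t)\}+O(1)$. To see this, replace the cosine by $1$ for $k\le1/d(x,t)$ and sum the rest by parts. Since $mN\sim2n/\log n$ and $\log N\sim\frac12\log n$, the first assertion follows.

By (3.1) and the Hausdorff–Young inequality, $\|g_t\|_4=O(1/(mN))$. This is the second assertion. ∎

**Lemma 3.** *Uniformly in grid points $t$,*
$$\mathcal A(h_t)=h_t(t)\le(1+o(1))\rho_n^2,\qquad\|\nabla h_t\|\le1/(Nm_1).$$

*Proof.* Let $\phi\in\mathbb V$. If $s$ is an inspection time of subject $i$, then $\phi(s)^2\le\sum_{C\in\mathcal P_i}\phi(C)^2/|C|$ by the Cauchy–Schwarz inequality. The starting times $j/N$ are spread evenly over the grid, so $\bar\phi^2\le\mathcal A(\phi)/n'$. Thus
$$\phi(t)=\bar\phi+\mathcal E(g_t,\phi)\le\big\{(n')^{-1/2}+g_t(t)^{1/2}\big\}\mathcal A(\phi)^{1/2}.$$
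The first bound follows by taking $\phi=h_t$ and using Lemma 2.

Now let $C$ be a grid interval with $h_t(C)\ne0$, and let $y$ lie strictly between the values of $h_t$ at its endpoints. Apply (2.3) to $\phi=1_{\{h_t>y\}}-1_{\{0>y\}}\in\mathbb V$. All terms of $\mathcal A(h_t,\phi)$ are nonnegative, so $Nm_1|h_t(C)|\le\phi(t)\le1$. ∎

By (2.5) and Lemma 3, $W_n(h_t)$ has variance at most $(1+o(1))B\rho_n^2$, and its terms are bounded by $2/m_1$. The maximal form of Bernstein's inequality ([6], Corollary 2.6) gives
$$E\max_t|W_n(h_t)|\le(1+o(1))\rho_n\sqrt{2B\log(2N)}+\frac{\log(2N)}{m_1}.$$
The last term is $O(\sqrt{(\log n)/n})$. By Lemma 1 we conclude that
$$E\|\hat F_n-F_0\|\le(1+o(1))\sqrt B\,r_n,\quad\text{uniformly over all }F_0\text{ satisfying (2.4)}.\tag{3.3}$$

## 4. Conclusion

If the inspection times can be chosen, two inspections per subject bring the uniform error within a factor of order $(\log n)^{3/2}$ of that for uncensored data, and this factor is necessary. Further inspections and sequential scheduling improve only the constant. The comparison of the LS criteria in [10] depends strongly on the schedule. Criterion (1.3) is asymptotically minimax under the harmonic schedule, whereas no predetermined schedule takes (1.1) or (1.2) beyond the cube root rate.

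These are first order results. The remainder terms in our bounds decrease slowly, and we make no claim about moderate sample sizes. We have not determined whether the MLE attains the same constants.

## 5. Appendix

### 5.1. A lower bound for arbitrary schedules

We use three known results. Here $\Phi$ is the standard normal distribution function.

**(A) Covariance of convex functions** [14, 13]. Let $Z$ be a centered nondegenerate Gaussian vector. If $w$ and $\psi$ are convex, $w(Z)$ and $\psi(Z)$ are square integrable, and $E\{Zw(Z)\}=0$, then $E\{w(Z)\psi(Z)\}\ge Ew(Z)\,E\psi(Z)$.

**(B) Isoperimetry** [2]. Let a probability measure $\mu$ have a log-concave density with respect to $N(0,\Sigma)$. If $A^x$ is the $x$-neighborhood of a Borel set $A$ in the norm $|\Sigma^{-1/2}\cdot|$, then $\mu(A^x)\ge\Phi(\Phi^{-1}(\mu(A))+x)$.

**(C) Subcritical multiplicative chaos** (see [4], Theorem 1.1 and Section 5, applied to two half circles). Let $\xi_k,\xi_k'$ be independent standard normal variables and let $0<\gamma<\sqrt2$. Put
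$$\mathcal M_{u,v}=\frac1{2\pi}\int_0^{2\pi}\exp\sum_{k=u}^v\Big\{\gamma\,\frac{\xi_k\cos ks+\xi_k'\sin ks}{\sqrt k}-\frac{\gamma^2}{2k}\Big\}\,ds.$$
Then the martingale $\mathcal M_{1,v}$ converges in $L_1$ to a limit $\mathcal M$.

In (C) we have $\mathcal M_{u,v}=E(\mathcal M\mid\xi_k,\xi_k':u\le k\le v)$. Reverse martingale convergence and the zero–one law therefore give
$$\sup_{v\ge u}E|\mathcal M_{u,v}-1|\le E\big|E(\mathcal M\mid\xi_k,\xi_k':k\ge u)-1\big|\to0,\qquad u\to\infty.\tag{5.1}$$

Fix $0<\delta<1/6$ and an integer $\nu\ge1$. Let $I$ be one of the intervals $[(j-1)/\nu,j/\nu]$, $1\le j\le\nu$. Let $F^*$ have a density which equals $B'$ on $I$ and is constant outside $I$, with values in $(b,B)$. Let $0\le\chi\le1$ be a smooth function which vanishes outside the interior of $I$ and equals $1$ on an interval $I'$ of length $\ell<1/\nu$.

Below, $k$ runs from $M_1=\lceil\log n\rceil$ to $M_2=\lfloor n^{1/2-3\delta}\rfloor$, and
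$$\Lambda=\sum_k\frac1k\sim\Big(\frac12-3\delta\Big)\log n.$$
We consider the perturbations
$$F_\theta=F^*+\chi P_\theta,\qquad P_\theta(t)=\sum_k\Big\{\theta_{k1}\cos\frac{2\pi kt}\ell+\theta_{k2}\sin\frac{2\pi kt}\ell\Big\}.$$
With $e_k(t)=\exp(2\pi \mathrm{i}kt/\ell)$, we measure the information in a cell $C$ by
$$\iota(C)=\frac1{2F^*(C)}\sum_k\frac{|(\chi e_k)(C)|^2}{k^2}.$$

**Lemma 4.** *If both endpoints of $C$ are interior to $I$, then $\iota(C)\le\pi^2/(B'\ell)+o(1)$. Otherwise $\iota(C)=o(1)$. Both bounds are uniform in $C$. Moreover, $\iota(C)\le4/(b|C|M_1)$ for every $C$.*

*Proof.* We have $\sum_kk^{-2}\le2/M_1$, which gives the last assertion. If $\chi$ vanishes at an endpoint of $C$, then $|(\chi e_k)(C)|\le\|\chi'\|\,|C|$, which gives the second.

For the first, note that $|(\chi e_k)(C)|\le|e_k(C)|+\|\chi'\|\,|C|$. The series in (3.2) is at most $\pi y/2$ for all $y\ge0$, so
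$$\frac12\sum_k\frac{|e_k(C)|^2}{k^2}=2\sum_k\frac{\sin^2(\pi k|C|/\ell)}{k^2}\le\frac{\pi^2|C|}\ell.$$
Now use Minkowski's inequality and $F^*(C)=B'|C|$. ∎

For a positive definite matrix $J$, let $J_k$ be half the trace of its diagonal $2\times2$ block for frequency $k$. Define
$$\Psi(J)=E\|P_Z\|,\quad\text{where }Z\sim N(0,J^{-1}),\qquad\text{and}\qquad T(J)=\sum_k\frac{J_k}{k^2}.$$

**Lemma 5.** *The function $\Psi$ is convex. Uniformly in $J$,*
$$\Psi(J)\ge(1-o(1))\{2\Lambda^3/T(J)\}^{1/2}.$$

*Proof.* Given two positive definite matrices, choose a basis $(x_j)$ in which both quadratic forms are diagonal. Along the segment joining them, the diagonal entries $d_j$ are positive affine functions, and
$$\Psi=E\Big\|\sum_jd_j^{-1/2}\xi_jP_{x_j}\Big\|.$$
The map $a\mapsto E\|\sum_ja_j\xi_jP_{x_j}\|$ is convex and even in each coordinate, and hence nondecreasing in each $a_j\ge0$. Since each $d_j^{-1/2}$ is convex, so is $\Psi$.

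Translating $P_\theta$ by $s$ rotates the $k$th block of $\theta$ through the angle $2\pi ks/\ell$, and leaves $\|P_\theta\|$ unchanged. Averaging $J$ over $s\in[0,\ell]$ gives the diagonal matrix whose $k$th block is $J_k$ times the identity. By convexity,
$$\Psi(J)\ge E\|Y\|,\qquad Y(s)=\sum_kJ_k^{-1/2}(\xi_k\cos ks+\xi_k'\sin ks).$$

Fix $0<\gamma<\sqrt2$, and let $\tilde P$ have density $\mathcal M_{M_1,M_2}$ with respect to $P$. This law is obtained by choosing $S$ uniformly on $[0,2\pi]$ and shifting $(\xi_k,\xi_k')$ by $\gamma k^{-1/2}(\cos kS,\sin kS)$. In this representation $Y(S)=y+G$, where $G$ is centered normal and $y=\gamma\sum_k(kJ_k)^{-1/2}$.

Since $\min(|y+G|,2y)+\min(|y-G|,2y)\ge2y$, symmetry gives $\tilde E\min(\|Y\|,2y)\ge y$. By (5.1),
$$E\|Y\|\ge y-2y\,E|\mathcal M_{M_1,M_2}-1|=(1-o(1))\,y.$$
Finally, Hölder's inequality gives
$$\Lambda=\sum_k(kJ_k)^{-1/3}(J_k/k^2)^{1/3}\le(y/\gamma)^{2/3}\,T(J)^{1/3}.$$
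Let $\gamma\uparrow\sqrt2$. ∎

**Lemma 6.** *Let $\Gamma>0$. Suppose that a sequence of sequential schedules satisfies*
$$E\sum_i\sum_{C\in\mathcal P_i}\iota(C)\le(\Gamma+o(1))\,n,$$
*uniformly over $\mathcal F(b,B)$. Then, for all estimators,*
$$\sup_{F_0\in\mathcal F(b,B)}E\|\tilde F_n-F_0\|\ge(1-o(1))\{2\Lambda^3/(\Gamma n)\}^{1/2}.$$

*Proof. The prior.* Put $\tau=n^{-1/2+\delta}$, $\sigma=\tau\sqrt\Lambda$ and $D=n^{-1/2+2\delta}$. Let $\Sigma$ be diagonal, with entries $\tau^2/k$ in block $k$. The prior is $N(0,\Sigma)$, conditioned on
$$\Theta=\{\theta:\|P_\theta\|\le D\}.$$
Bernstein's inequality for trigonometric polynomials gives $\|P_\theta'\|\le(2\pi M_2/\ell)\|P_\theta\|$. So $\|(\chi P_\theta)'\|=O(n^{-\delta})$ on $\Theta$, and $F_\theta\in\mathcal F(b,B)$ for large $n$.

The same inequality shows that $\|P_\theta\|$ is at most twice the maximum of $|P_\theta|$ over $O(M_2)$ fixed points. Under $N(0,\Sigma)$ each $P_\theta(t)$ is $N(0,\sigma^2)$, and $D/\sigma=n^\delta/\sqrt\Lambda$. Hence the prior probability of $\frac12\Theta$ tends to $1$. Let $\mathcal D$ be the event that the posterior probability of $\frac12\Theta$ is at least $1/2$. By Markov's inequality, $P(\mathcal D)\to1$.

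*The posterior.* Define $z_i$ by $\langle\theta,z_i\rangle=(\chi P_\theta)(C_i)/F^*(C_i)$. For every sequential schedule, the likelihood given $\omega$ is proportional to $\prod_i(1+\langle\theta,z_i\rangle)$. On $\Theta$ we have $|\langle\theta,z_i\rangle|\le\alpha$, with $\alpha=O(n^{-\delta})$.

Extend $\log(1+y)$ from $[-\alpha,\alpha]$ to a $C^2$ function $L$ on $\mathbb R$, with constant second derivative on each of the two remaining half lines. Let $\mu$ be the probability measure with density proportional to $e^{-Q}$, where
$$Q(\theta)=\tfrac12\theta^{\mathsf T}\Sigma^{-1}\theta-\sum_iL(\langle\theta,z_i\rangle).$$
The posterior is $\mu(\cdot\mid\Theta)$. For large $n$,
$$\tfrac34J\le\nabla^2Q\le J,\qquad\text{where}\quad J=\Sigma^{-1}+(1-\alpha)^{-2}\sum_iz_iz_i^{\mathsf T}.\tag{5.2}$$

*Comparison with a Gaussian law.* We may assume that $0\le\tilde F_n\le1$. The loss at $F_\theta$ is at least
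$$\psi(\theta)=\sup_{t\in I'}|P_\theta(t)+F^*(t)-\tilde F_n(t)|.$$
This function is convex, and $\psi(\theta)\le1+\|P_\theta\|$.

Fix the data. Let $\bar\theta$ be the mean of $\mu$, let $Z\sim N(0,J^{-1})$, and let $w$ be the density of the $\mu$-law of $\theta-\bar\theta$ with respect to the law of $Z$. By (5.2), the Hessian of $\log w$ lies between $0$ and $J/4$. So $w$ is convex and $w(Z)$ is square integrable. Also $Ew(Z)=1$ and $E\{Zw(Z)\}=0$. By (A),
$$\int\psi\,d\mu\ge E\psi(\bar\theta+Z)=\tfrac12E\{\psi(\bar\theta+Z)+\psi(\bar\theta-Z)\}\ge\Psi(J).\tag{5.3}$$
The last step uses the triangle inequality and the fact that $I'$ is a full period of $P_Z$.

*The effect of conditioning on $\Theta$.* The measure $\mu$ satisfies the condition of (B), and $\|P_\theta\|\le\sigma|\Sigma^{-1/2}\theta|$. With $a=\Phi^{-1}(\mu(\frac12\Theta))$ we get
$$\mu\{\|P_\theta\|\le D/2+x\}\ge\Phi(a+x/\sigma),\qquad x>0.\tag{5.4}$$
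On $\mathcal D$ we have $\mu(\Theta)\le2\Phi(a)$, and so $\Phi(a+1)\le2\Phi(a)$ for large $n$. The ratio $\Phi(a+1)/\Phi(a)$ is decreasing in $a$ and exceeds $2$ at $a=-1$. Hence $a>-1$ on $\mathcal D$.

Integrating the tail bound (5.4) now gives $\int_{\Theta^c}\psi\,d\mu\le1/n$ on $\mathcal D$, for large $n$. The posterior risk is at least $\int_\Theta\psi\,d\mu$, and by (5.3) this is at least $\Psi(J)-1/n$ on $\mathcal D$.

*Averaging over the data.* By the convexity of $\Psi$, the Bayes risk is at least
$$P(\mathcal D)\,\Psi\big(E(J\mid\mathcal D)\big)-1/n.$$
From (5.2),
$$T(J)=\frac\Lambda{\tau^2}+(1-\alpha)^{-2}\sum_i\frac{\iota(C_i)}{F^*(C_i)}.$$
The first term is $o(n)$. Given $\theta$, $\omega$ and the earlier observations, $C_i$ equals $C\in\mathcal P_i$ with probability at most $(1+\alpha)F^*(C)$. Hence
$$T\big(E(J\mid\mathcal D)\big)\le ET(J)/P(\mathcal D)\le(\Gamma+o(1))\,n,$$
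and Lemma 5 completes the proof. ∎

### 5.2. Proof of Theorem 1

*Lower bound in (ii).* Take $\nu=1$ and $B'=1$. Each partition has at most $K-1$ cells with both endpoints in $(0,1)$. By Lemma 4, Lemma 6 applies with $\Gamma=\pi^2(K-1)/\ell$. Let $\ell\uparrow1$ and $\delta\downarrow0$. Since
$$\Big\{\frac{2(\frac12\log n)^3}{\pi^2(K-1)n}\Big\}^{1/2}=r_n,$$
we obtain $\liminf R_n^{\rm seq}/r_n\ge1$.

*Lower bound in (i).* Take $1<B'<B$, and take $\nu$ so large that the value $(\nu-B')/(\nu-1)$ of the density outside $I$ exceeds $b$. For a predetermined schedule, the law of the $\mathcal P_i$ does not depend on $F_0$. So we can choose $I$ among the $\nu$ intervals in such a way that the expected total number of cells with both endpoints interior to $I$ is at most $(K-1)n/\nu$. The choice may depend on $n$, which is harmless since there are only $\nu$ possibilities.

Lemma 6 now applies with $\Gamma=\pi^2(K-1)/(B'\ell\nu)$. Letting $\ell\uparrow1/\nu$, $\delta\downarrow0$ and $B'\uparrow B$ gives $\liminf R_n^{\rm pre}/r_n\ge\sqrt B$.

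*Upper bound in (i).* This is (3.3).

*Upper bound in (ii).* Divide $(0,1]$ into $N_1=\lfloor\sqrt n(\log n)^{-2/3}\rfloor$ equal pilot intervals. For each of them, inspect $\lfloor n(\log n)^{-1/6}/N_1\rfloor$ subjects at its endpoints, and count the events inside it. Let $\check F$ be the piecewise linear distribution function whose masses on the pilot intervals are proportional to these counts plus one. It is strictly increasing.

Each count is binomial, with mean at least $(b/2)(\log n)^{7/6}$ for large $n$. By Bernstein's inequality, all counts have relative error at most $(\log n)^{-1/24}$, except with probability at most $2N_1\exp\{-c(\log n)^{13/12}\}=o(1/n)$. Outside this exceptional event, $F_0(C)/\check F(C)\to1$ uniformly over the pilot intervals $C$.

Apply the harmonic schedule and (2.1) to the variables $\check F(X_i)$ of the remaining $n-o(n)$ subjects. A grid point $j/N$ then corresponds to the inspection time $\check F^{-1}(j/N)$. The inverse image of a grid interval is covered by the pilot intervals that it contains and at most two others. Its $F_0$-mass is therefore
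$$\frac{1+o(1)}N+O\Big(\frac1{N_1}\Big)=\frac{1+o(1)}N.$$
So, for each fixed $\zeta\in(0,1)$ and large $n$, the distribution function $F_0\circ\check F^{-1}$ satisfies (2.4) with bounds $1-\zeta$ and $1+\zeta$. A change of time scale preserves the supremum norm. Applying (3.3) conditionally on the first stage, we get a risk of at most $(1+o(1))\sqrt{1+\zeta}\,r_n$. Let $\zeta\downarrow0$. ∎

**Remark 1.** A fixed amount of smoothness cannot improve the order $r_n$. For an integer $\beta\ge1$, take $M_2=\lfloor n^{(1/2-3\delta)/\beta}\rfloor$ in the lower bound for (ii). The first $\beta$ derivatives of $F_\theta(t)-t$ then tend to zero uniformly on $\Theta$, and the proof gives the lower bound $(1-o(1))\beta^{-3/2}r_n$.

### 5.3. Proof of Theorem 2

We first consider a sequence of functions $\psi\in\mathbb V$ whose supports shrink to $t_0$, and which satisfy
$$\|\psi\|_2^2=o(\rho_n^2/n),\qquad\mathcal E(\psi)=O(\rho_n^2).\tag{5.5}$$
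We claim that
$$\mathcal A(\psi)=\mathcal E(\psi)+o(\rho_n^2),\qquad\operatorname{var}W_n(\psi)=f_0(t_0)\,\mathcal E(\psi)+o(\rho_n^2).\tag{5.6}$$

Fix $0<\zeta<\frac12\min(t_0,1-t_0,1/K)$. Each grid point is used $Kn'/N$ times as an inspection time. So cells and arcs longer than $\zeta$ contribute $O(n\|\psi\|_2^2/\zeta)=o(\rho_n^2)$ to $\mathcal A(\psi)$ and to $\mathcal E(\psi)$. The corresponding part of $W_n(\psi)$ has variance $o(\rho_n^2)$.

For large $n$, the other cells with $\psi(C)\ne0$ lie within $2\zeta$ of $t_0$. They are exactly the short arcs of length at most $\zeta$ over which $\psi$ has a nonzero increment. This proves the first part of (5.6).

Put $y_C=\psi(C)/|C|$. For one subject, these cells give a term of $W_n(\psi)$ with variance
$$\sum_Cy_C^2F_0(C)-\Big\{\sum_Cy_CF_0(C)\Big\}^2.$$
By the Cauchy–Schwarz inequality, the second term is at most $KB\zeta$ times the first. Moreover, $F_0(C)/|C|$ is uniformly close to $f_0(t_0)$ if $\zeta$ is small. Letting $\zeta\downarrow0$ proves the second part of (5.6).

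Now let $t=t_n\to t_0$ be grid points. We localize $g_t$ by putting
$$\psi_t=(g_t-\lambda_n)^+,\qquad\lambda_n=\max\{|g_t(x)|:d(x,t)\ge1/\log n\}.$$
By Lemma 2, $\lambda_n=o(\rho_n^2)$ and $\psi_t(t)\sim\rho_n^2$. Truncation does not increase absolute increments, so $\mathcal E(\psi_t)\le g_t(t)\sim\rho_n^2$. The support of $\psi_t$ lies within $1/\log n$ of $t$, so
$$\|\psi_t\|_2^2\le\|g_t\|_4^2\,(3/\log n)^{1/2}=o(\rho_n^2/n).$$
Thus (5.5) holds, and $\bar\psi_t=o(\rho_n^2)$. By Lemmas 2 and 3 and (5.6),
$$0\le\mathcal E(g_t-\psi_t)=g_t(t)-2\{\psi_t(t)-\bar\psi_t\}+\mathcal E(\psi_t)\le o(\rho_n^2),$$
$$0\le\mathcal A(h_t-\psi_t)=h_t(t)-2\psi_t(t)+\mathcal A(\psi_t)\le o(\rho_n^2).$$

Rounding the $t_{ni}$ down to the grid does not change the limits $q_{ij}$. By Lemma 1 it suffices to treat the variables $W_n(h_{t_{ni}})$ for the rounded points. For real $a_1,\dots,a_p$, apply (5.6) to $\sum_ia_i\psi_{t_{ni}}$. With (2.5), the last two displays and Lemma 2, we get
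$$\begin{aligned}\operatorname{var}W_n\Big(\sum_ia_ih_{t_{ni}}\Big)&=f_0(t_0)\,\mathcal E\Big(\sum_ia_ig_{t_{ni}}\Big)+o(\rho_n^2)\\&=\rho_n^2\Big\{f_0(t_0)\sum_{i,j}a_ia_jq_{ij}+o(1)\Big\}.\end{aligned}$$
By Lemma 3, the independent terms of this sum are uniformly $O(1/m_1)=o(\rho_n)$. The Lindeberg theorem and the Cramér–Wold device give the result. ∎

### 5.4. Proof of Theorem 3

*(i)* Put $\beta_n=n^{-1/3}$. Place $\lfloor1/(2\beta_n)\rfloor$ disjoint windows of length $\beta_n$ in $(1/4,3/4]$. Divide each window into $p$ equal pieces, where $p$ is a large constant, chosen below. All these intervals are open on the left and closed on the right. One of the following two cases has probability at least $1/2$, and we argue conditionally on the schedule.

*Case 1: some piece contains no inspection time.* Let $c_0=\min(1-b,B-1)$. On the two halves of each piece, replace the uniform density by $1\pm c_0$ and $1\mp c_0$, with independent fair signs for the different pieces. The data are independent of the sign belonging to an empty piece. At the midpoint of that piece, every estimator therefore has mean absolute error at least $c_0\beta_n/(2p)$ under this prior.

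*Case 2: every piece contains an inspection time.* Let $F_0$ be uniform, and count inspections with multiplicity. For large $n$, some window contains at most $5n\beta_n$ inspections. Let $I$ be a piece of this window with the smallest number $k_0$ of inspections. At least $(p-1)/2$ pieces of the window lie on one side of $I$. Suppose that this is the right side; the other case is symmetric. The union $I^+$ of these pieces contains $k$ inspections, where
$$(p-1)k_0/2\le k\le5n\beta_n,\qquad k_0\ge1.$$

Write $e=\tilde F_n-F_0$ and $\varepsilon_{ij}=\Delta_{ij}-E\Delta_{ij}$. At $\tilde F_n$, the derivatives of the $i$th term of (1.1) with respect to $F(U_i)$ and $F(V_i)$, multiplied by $-1/2$, are
$$(\varepsilon_{i0}-\varepsilon_{i1})-2e(U_i)+e(V_i),\qquad(\varepsilon_{i1}-\varepsilon_{i2})-2e(V_i)+e(U_i).$$
For (1.2) they are $\varepsilon_{i0}-e(U_i)$ and $-\varepsilon_{i2}-e(V_i)$. In both cases, the expression for an inspection $s$ is a noise variable $\eta_s$ plus a term bounded by $3\|e\|$.

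Suppose that $\|e\|\le\beta_n/(3p)$. Then $\tilde F_n(I)>0$. Move a small fraction of the mass of $\tilde F_n$ on $I$ to a point just beyond $I^+$, before the next inspection time. This lowers $\tilde F_n$ by a multiple of a function $\phi$ which is nondecreasing from $0$ to $1$ on $I$, equals $1$ on $I^+$, and vanishes at all other inspection times. The criterion cannot decrease, so
$$\sum_{s\in I^+}\eta_s\ge-\Xi-\frac{\beta_n(k+k_0)}p\ge-\Xi-\frac{2\sqrt{5k}}p,\qquad\Xi=\max_x\Big|\sum_{s\in I,\ s\ge x}\eta_s\Big|.\tag{5.7}$$
Doob's inequality, applied separately to the $U_i$ and the $V_i$, gives $E\Xi^2=O(k_0)=O(k/p)$.

The left side of (5.7) is a sum of at least $k/2$ independent bounded terms. Each is the centered version of one of $\Delta_{i0}-\Delta_{i1}$, $\Delta_{i1}-\Delta_{i2}$, $\Delta_{i0}-\Delta_{i2}$, $\Delta_{i0}$ and $-\Delta_{i2}$. If $s\in I^+$ is an inspection time of the subject, the conditional means of this term given $X_i\le s$ and given $X_i>s$ differ by at least $1$. So its variance is at least $s(1-s)\ge3/16$.

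If $p$ is large, then so is $k$. By the Berry–Esseen theorem, the left side of (5.7) is then below $-\sqrt k/10$ with probability at least $1/3$. For large $p$ we also have $P\{\Xi>\sqrt k/20\}\le1/12$ and $2\sqrt5/p<1/20$. So (5.7) fails with probability at least $1/4$, and $E\|e\|\ge\beta_n/(12p)$. This proves (i).

*(ii)* Take $\nu=1$ and $B'=1$ in Section 5.1. By Lemma 4, $\sum_{C\in\mathcal P}\iota(C)$ is bounded uniformly in the partition $\mathcal P$, and tends to zero for each fixed $\mathcal P$. By dominated convergence, Lemma 6 applies with every $\Gamma>0$. ∎

## References

[1] Bairaktari, K., Dahl, M. E. and Larsen, K. G. (2026). The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876.

[2] Bakry, D. and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* **123** 259–281.

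[3] Barnes, L. P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *J. Mach. Learn. Res.* **21**, no. 236.

[4] Berestycki, N. (2017). An elementary approach to Gaussian multiplicative chaos. *Electron. Commun. Probab.* **22**, no. 27.

[5] Birgé, L. (1999). Interval censoring: a nonasymptotic point of view. *Math. Methods Statist.* **8** 285–298.

[6] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

[7] Cormode, G., Kulkarni, T. and Srivastava, D. (2019). Answering range queries under local differential privacy. *Proc. VLDB Endow.* **12** 1126–1138.

[8] Fichtenberger, H., Henzinger, M. and Upadhyay, J. (2023). Constant matters: fine-grained error bound on differentially private continual observation. In *Proc. 40th International Conference on Machine Learning*.

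[9] Groeneboom, P. (1996). Lectures on inverse problems. In *Lectures on Probability Theory and Statistics*. Lecture Notes in Math. **1648** 67–164. Springer.

[10] Groeneboom, P. (2025). Nonparametric least squares estimators for interval censoring. arXiv:2511.01103.

[11] Groeneboom, P. and Ketelaars, T. (2011). Estimators for the interval censoring problem. *Electron. J. Stat.* **5** 1797–1845.

[12] Groeneboom, P. and Wellner, J. A. (1992). *Information Bounds and Nonparametric Maximum Likelihood Estimation*. Birkhäuser.

[13] Hargé, G. (2004). A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probab. Theory Related Fields* **130** 415–440.

[14] Hu, Y. (1997). Itô–Wiener chaos expansion with exact residual and correlation, variance inequalities. *J. Theoret. Probab.* **10** 835–848.

[15] Lau, I. and Scarlett, J. (2025). Sequential 1-bit mean estimation with near-optimal sample complexity. arXiv:2509.21940.

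[16] Liu, Y., Chang, X. and Hu, Q. (2026). Sharp critical rates for locally private distribution estimation. arXiv:2611.01289.
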